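# Optimal In-Order Delay of Full-Window Streaming Codes Near Capacity With Long Feedback Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of information and coded packets when feedback is delayed by $d$ slots. We use the large-field streaming code in which each coded packet protects all information packets sent so far. The dynamic programme for this problem has exponentially many states in $d$. We determine its optimal value to first order as $d\to\infty$ and the gap to capacity $\epsilon\to0$, provided $\log(1/\epsilon)\le d^{1/60}$. The least mean end-to-end in-order delay is $(1+o(1))\,d\,\Psi(\epsilon\sqrt d/\sigma)$, where $\sigma^2>0$ is the asymptotic variance of the losses. One convex function $\Psi$ applies to all ergodic finite-state Markov loss processes, on any fixed number of equal-delay paths, with bounded i.i.d. arrivals. We find its exact asymptotics at zero and at infinity. When $\epsilon\sqrt d/\sigma$ has a finite positive limit, we also give an approximation scheme: a table whose size does not depend on $d$ yields delay asymptotically within any prescribed factor of the optimum.

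## I. Introduction

This paper is concerned with the smallest in-order delivery delay that can be achieved by scheduling a streaming code over a lossy path. A packet cannot be released to the application until every earlier loss is repaired. When feedback takes $d$ slots to arrive, the sender must choose how much redundancy to send without knowing the fate of its last $d$ transmissions. Too little redundancy leaves the receiver blocked, and too much uses up capacity.

Garrido, Leith and Agüero [1] posed this as a decision problem in which each slot carries either an information packet or a random combination of all information packets sent so far. We call this the *full-window* code. They observed that dynamic programming is intractable, since its state must describe the packets in flight, and proposed a suboptimal threshold rule. This leaves two questions. What is the optimal delay? Can it be approached without a state space exponential in $d$?

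We answer both near capacity, for long feedback delays and a large coding field. Losses may be bursty and may occur on several parallel paths with a common delay, provided they are driven by a finite ergodic Markov chain. Arrivals are bounded and i.i.d. Let $\epsilon$ be the gap between capacity and arrival rate, and $\sigma^2>0$ the asymptotic variance of the losses per slot. We prove (Theorem 4) that as $\epsilon\to0$ and $d\to\infty$, with $\log(1/\epsilon)\le d^{1/60}$, the least mean delay over all schedulers of the full-window code is

$$D^*(\epsilon,d)=(1+o(1))\,d\,\Psi(\theta),\qquad \theta=\frac{\epsilon\sqrt d}{\sigma}. \tag{1}$$

The function $\Psi$ depends on neither the channel nor the arrivals. It is convex, and (Theorem 2)

$$\Psi(\theta)\sim\frac1{2\theta\sqrt{2\log(1/\theta)}}\quad(\theta\to0),\qquad \Psi(\theta)\sim\frac1{2\theta^2}\quad(\theta\to\infty). \tag{2}$$

The range between these extremes matters in practice. A path with 1% independent loss, 1% spare capacity and 100 packets in flight has $\theta\approx1$. For $\theta$ in any compact subinterval of $(0,\infty)$, a linear programme of size $\exp(O(\eta^{-21}))$ computes $\Psi(\theta)$ to within $O(\eta)$. Its solution gives a scheduler within a factor $1+O(\eta)$ of optimal for all large $d$ (Theorem 3). The programme involves neither $d$ nor the channel.

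Our main tool is emulation. A sender can simulate a different channel, with a different feedback delay, run a scheduler there, and copy its decisions after rescaling. Emulating a small system gives the approximation scheme, and emulating in the other direction gives the converse.

We do not obtain a closed form for $\Psi$ at finite $\theta$, and our bound on the table size is far from practical. The optimum is over schedulers of the full-window code. Schemes that repair only older packets, such as selective-repeat ARQ, lie outside this class.

## II. Related Work

Karzand *et al.* [2] introduced the periodic, open-loop version of the code and computed its busy-period moments under i.i.d. losses. In that setting the constant in our Lemma 2 follows from their formulas. A multipath version is studied in [3]. The decision problem and its virtual receiver queue come from [1], which bounds the queue length and rate of a threshold rule but gives no converse for delay.

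The adaptive code of Cohen *et al.* [4] obeys the same queue recursion in the large-field limit. Its authors remark that an exact characterisation of the throughput–delay trade-off may be intractable. Other work treats error exponents with feedback [5], decoding exponents with block-wise feedback [6], and streaming in the central limit regime [7].

The receiver queue also has the dynamics of lost-sales inventory with a lead time [8]. There, open-loop policies are asymptotically optimal for long lead times [9], and base-stock policies for large penalties [10]. Reiman [11] compared the two in a joint scaling. The inventory cost is the mean queue length, which is convex in the decisions. In-order delay instead depends on the *location* of a maximum, which is neither convex nor continuous.

Heavy-traffic limits for a fixed policy with delayed information appear in [12]. Approximating delayed control problems by small Markov chains is a classical idea [13], and our emulation is in that spirit. Both lower bounds in (2) use the pivotality argument of Russo [14]. To our knowledge, neither (1) nor an approximation scheme for this delay was previously known.

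## III. Preliminaries

### A. Full-Window Streaming Codes

There are $M\ge1$ parallel paths with equal delays, each carrying one packet per slot. The number $R_t\in\{0,\dots,M\}$ of packets that survive slot $t$ is a function of the state $X_t$ of a stationary, irreducible, aperiodic finite Markov chain. The chain does not depend on what is sent. Write $R(u,t]=\sum_{u<s\le t}R_s$, and similarly for other sequences. We assume

$$\mu=\mathbb E R_t,\qquad \sigma^2=\lim_{n\to\infty}\frac1n\operatorname{Var}R(0,n]>0,$$

so that $0<\mu<M$. We call such a process a *channel*. The single-path model of [1] has $M=1$, $\mu=1-p$ and $\sigma^2=p(1-p)$.

In slot $t$ the sender transmits $S_t$ information packets and $M-S_t$ coded packets. Each coded packet combines all $N_t=S(0,t]$ information packets sent so far. As in [1], [2], the field is taken large enough that a received coded packet supplies a missing degree of freedom whenever there is one. The number of missing degrees of freedom is then

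$$Q_t=[Q_{t-1}+S_t-R_t]^+,\qquad Q_0=0. \tag{3}$$

Idling is never better than sending a coded packet, so we omit it.

A time with $Q_t=0$ is an *epoch*. Let $\tau_t$ be the last epoch up to $t$. Decoding occurs at epochs, so $N_{\tau_t}$ packets have been delivered by time $t$. For $M>1$, up to $M-1$ further packets could be released. This changes the mean delay by $O(1)$ and affects none of our asymptotic results.

### B. Decision Problem

Arrivals $A_t\in\{0,\dots,M\}$ are i.i.d. and independent of the channel, with mean $\mu-\epsilon$, where $0<\epsilon\le\mu/2$. A *scheduler* chooses $S_t\in\{0,\dots,M\}$, subject to $N_t\le A(0,t]$. It may use $A_1,\dots,A_t$, independent randomness, and $X_1,\dots,X_{t-d-1}$. Revealing the channel state only strengthens our converse, since the schedulers we construct use just the counts $R_s$.

The number of undelivered packets is $L_t=A(0,t]-N_{\tau_t}$. In accordance with Little's law, the mean end-to-end delay, excluding propagation, is

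$$D=\frac1{\mu-\epsilon}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E L_t .$$

Its infimum over schedulers is $D^*(\epsilon,d)$.

### C. Channel Estimates

Throughout, $C$ denotes a constant that may change from line to line. It depends only on the channels involved unless stated otherwise. For every initial state, $n\ge1$ and $x\ge0$,

$$\mathbb P\Big(\max_{k\le n}|R(0,k]-\mu k|>x\sqrt n\Big)\le Ce^{-x^2/C}, \tag{4}$$

$$\sup_y\Big|\mathbb P\big(R(0,n]-\mu n\le y\sigma\sqrt n\big)-\Phi(y)\Big|\le C/\sqrt n, \tag{5}$$

where $\Phi$ is the standard normal distribution function. Indeed, by the Poisson equation the centred sum is a martingale with bounded increments plus a bounded term. This gives (4), by Azuma's inequality, and also the functional central limit theorem. Bound (5) is the Berry–Esseen theorem for Markov chains [15].

Applying (4) on $k\le\delta^{-2}$ and on the dyadic ranges above it gives

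$$\mathbb E\max_{0\le k\le t}\big(|R(t-k,t]-\mu k|-\delta k\big)\le C/\delta,\qquad 0<\delta\le M. \tag{6}$$

The same bound holds for the centred arrivals, uniformly in their law.

## IV. Low Delay Scheduling by Emulation

### A. Relating Delay, Age and Waste

A *relaxed scheduler* may choose any integer $S_t$, even a negative one, using independent randomness and $X_1,\dots,X_{t-d-1}$. It has no arrival constraint. Put

$$Z_t=R(0,t]-N_t,\qquad W_t=\max_{0\le s\le t}Z_s,\qquad G_t=t-\tau_t .$$

By (3), $Q_t=W_t-Z_t$, and $\tau_t$ is the last maximiser of $Z$ on $[0,t]$. For an ordinary scheduler, $W_t$ counts the received packets that were redundant. Define the *waste rate*, *mean age* and *burstiness* by

$$\omega=\limsup_{T}\frac{\mathbb EW_T}{T},\qquad \Gamma=\limsup_T\frac1T\sum_{t=1}^T\mathbb EG_t,$$

$$B(w)=\sup_t\ \mathbb E\max_{0\le u\le t}\big(W_t-Z_u-w(t-u)\big).$$

Note that $B(w)<\infty$ implies $\omega\le w$.

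**Lemma 1.** *Let $0<\eta\le1/3$.*

*(i) A scheduler with $D<\infty$ is a relaxed scheduler with $\omega=\epsilon$ and $(1-\eta)\Gamma\le D+C/\eta$.*

*(ii) Given a relaxed scheduler with $0\le S_t\le M$, and $0\le w<\epsilon$, there is a scheduler with*

$$D\le\frac{(1+\eta)\mu}{\mu-\epsilon}\,\Gamma+C\Big(B(w)+\frac1{\epsilon-w}+\frac1\eta\Big).$$

*Proof.* For any scheduler, the sum of the sender and receiver queues is

$$U_t=A(0,t]-N_t+Q_t=A(0,t]-R(0,t]+W_t .$$

Since $Z_{\tau_t}=W_t$, we have $L_t=U_t+R(\tau_t,t]$.

(i) Regard the arrivals as independent randomness. The sequence $U_t\ge0$ changes by at most $M$ per slot, so $U_T^2\le2M\sum_{t\le T}L_t$. Hence $\mathbb EU_T=O(\sqrt T)$ and $\omega=\epsilon$. Also $L_t\ge A(\tau_t,t]$, and (6) gives the bound on $\Gamma$.

(ii) Run the relaxed scheduler. Send $S_t$ information packets when that many are queued, and otherwise send all that are queued. The sender queue is then $\max_{u\le t}(A(u,t]-S(u,t])$. By monotonicity of (3), the actual receiver queue is at most the relaxed one, so relaxed epochs are actual epochs. In terms of the relaxed quantities,

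$$L_t\le\max_{0\le u\le t}\big(A(u,t]-R(u,t]+W_t-Z_u\big)+R(\tau_t,t].$$

By (6), the first term has mean at most $B(w)+C/(\epsilon-w)$. The second has mean at most $(1+\eta)\mu\,\mathbb EG_t+C/\eta$. ∎

### B. Open-Loop Scheduling

**Lemma 2.** *For small $w>0$, the relaxed scheduler $N_t=\lfloor(\mu-w)t\rfloor$ has $0\le S_t\le M$ and $\omega\le w$. It satisfies $B(w')\le C/(w'-w)$ for $w<w'\le2w$, and $w^2\Gamma\to\sigma^2/2$ as $w\to0$.*

*Proof.* The increment $Z_t-Z_{t-k}$ differs from $R(t-k,t]-\mu k+wk$ by at most one. Writing $W_t-Z_u=Q_t+Z_t-Z_u$ and applying (6) twice bounds $B$, and hence $\omega$.

The age $G_t$ maximises $k\mapsto Z_{t-k}-Z_t$. Applying (4) on dyadic ranges gives $\mathbb P(G_t\ge k)\le Ce^{-w^2k/C}$. Rescale $k$ by $\sigma^2/w^2$ and heights by $\sigma^2/w$. By stationarity and the functional central limit theorem, on each bounded window the process converges to Brownian motion with drift $-1$, uniformly over all $t$ large enough to contain the window.

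The maximiser of the limit is almost surely unique. By the Sparre Andersen identity its mean is $\int_0^\infty\Phi(-\sqrt s)\,ds=1/2$. The tail bound supplies uniform integrability. ∎

### C. Emulating One Channel on Another

Consider two channels, and mark the quantities of the second with a tilde.

**Theorem 1.** *Let $\theta>0$ and $0<\eta\le1/3$. Let $r\ge\max\{1/\eta,\theta^2\}$ be an integer and let $d,\tilde d\ge2r^4$. Put*

$$w=\frac{\theta\sigma}{\sqrt d},\qquad \tilde w=\frac{(1+2\eta)\theta\tilde\sigma}{\sqrt{\tilde d}},\qquad \Lambda=\log\frac{2\sqrt r}{\eta^2\theta}.$$

*From any relaxed scheduler for the first channel, with feedback delay $d$ and $\omega\le w$, one can construct a relaxed scheduler for the second, with feedback delay $\tilde d$, such that $\tilde\omega\le\tilde w$ and*

$$\frac{\tilde\Gamma}{\tilde d}\le(1+12\eta)\frac\Gamma d+\frac{C\Lambda}{\eta\theta\sqrt r}. \tag{7}$$

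*Suppose also that $|S_t|\le\bar S$ always, where $\bar S\ge1$, and that $\tilde d\ge Cr(\bar S^2d+\Lambda^2)$. Then $0\le\tilde S_t\le\tilde M$ always, and*

$$\tilde B(\tilde w)\le C\Big(\sqrt{\tilde d/d}\;B(w)+\Lambda\sqrt{\tilde d}+\tilde d/r\Big). \tag{8}$$

*Proof.* Divide time in the two systems into blocks of $n=\lfloor d/(r+1)\rfloor$ and $\tilde n=\lceil\tilde d/r\rceil$ slots. Both lengths are at least $r^3$. Put $s=\sigma\sqrt n$, $\tilde s=\tilde\sigma\sqrt{\tilde n}$ and $\kappa=\eta\theta/\sqrt r$. Then $\kappa\le1$ and $\Lambda=\log(2/(\eta\kappa))$. Split $Z_t/s$ into a control part and a noise part,

$$b(t)=\frac{\mu t-N_t}{s},\qquad \beta(t)=\frac{R(0,t]-\mu t}{s},$$

and do the same in the second system. A subscript $j$ on $b,\beta,\tilde b,\tilde\beta$ denotes the value at the end of block $j$.

*Step 1: coupling the losses.* Once block $j$ of the second channel is acknowledged, compute the randomised quantile of its sum, in the conditional law given the earlier counts $\tilde R$. This quantile is uniform and independent of the earlier counts and simulated blocks.

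Give block $j$ of the first channel the sum with the same quantile, in its conditional law given its own past. Then sample that block conditionally on this sum and that past. The simulated first channel has exactly the correct law, and we run the given scheduler on it.

Let $\Delta_j=(\beta_j-\beta_{j-1})-(\tilde\beta_j-\tilde\beta_{j-1})$, and let $\mathbb E'$ denote expectation given the earlier counts and simulated blocks. By (4) and (5), the conditional distribution functions of the two increments differ at $x$ by at most $C\min\{r^{-3/2},e^{-x^2/C}\}$. Under quantile coupling, $\mathbb E'|\Delta_j|$ is the integral of this difference, so it is at most $Cr^{-6/5}$. Hölder's inequality and (4) give

$$\mathbb E'e^{|\Delta_j|}\le1+(\mathbb E'|\Delta_j|)^{5/6}\big(\mathbb E'|\Delta_j|e^{6|\Delta_j|}\big)^{1/6}\le1+C/r. \tag{9}$$

Let $\Delta_j'$ be $\Delta_j$ clipped to $[-\Lambda-C_0,\Lambda+C_0]$, and put $Y_j=\sum_{i\le j}(\Delta_i-\Delta_i')$. For a sufficiently large constant $C_0$,

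$$\mathbb E'e^{|\Delta_j-\Delta_j'|}\le1+Ce^{-\Lambda-C_0}\le e^{\eta\kappa/2}. \tag{10}$$

*Step 2: the new scheduler.* Let $b_j^*$ be the maximum of $b$ on block $j$, with $b_0^*=0$. Choose the integer $\tilde N_{j\tilde n}$ so that, up to a rounding error of at most $1/\tilde s$,

$$\tilde b_j=b_j^*+\kappa j+\sum_{i\le j-r-1}\Delta_i' . \tag{11}$$

Since $d\ge(r+1)n$, the right side depends only on blocks up to $j-r-1$ and independent randomness. Since $\tilde d\le r\tilde n$, these blocks have been acknowledged when block $j$ begins. The rule therefore respects the feedback delay.

Equation (11) fixes the number of information packets in block $j$. If this number lies in $[0,\tilde M\tilde n]$, send them as early as possible at $\tilde M$ per slot. Otherwise assign the whole number to the first slot. In the first case $\tilde b$ is convex between the block ends. In the second it increases over the slots of the block. In either case

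$$\tilde b(t)\le\max\{\tilde b_{j-1},\tilde b_j\}\quad\text{for $t$ in block }j. \tag{12}$$

*Step 3: the tracking error.* Let $y_j$ be the maximum of $Z/s$ on block $j$, with $y_0=0$. Let $o_j,\tilde o_j$ be the oscillations of $\beta,\tilde\beta$ on block $j$, including both ends. Set

$$e_j=o_j+\tilde o_j+\tilde o_{j+1}+\sum_{i=j-r}^j|\Delta_i|+1/\tilde s,$$

where terms with nonpositive index are zero. Substituting $\tilde\beta_j=\beta_j-\sum_{i\le j}\Delta_i$ in (11) gives, up to rounding,

$$\tilde Z_{j\tilde n}/\tilde s=b_j^*+\beta_j+\kappa j-Y_j-\sum_{i=j-r}^j\Delta_i'.$$

Also $|b_j^*+\beta_j-y_j|\le o_j$. Hence, for every $i$,

$$\tilde Z_{i\tilde n}/\tilde s\ge y_i+\kappa i-Y_i-e_i. \tag{13}$$

Fix $j$ and apply (12) at the time $\tilde\tau_{j\tilde n}$. We obtain an index $l\le j$ with $|\tilde\tau_{j\tilde n}-l\tilde n|\le\tilde n$ and

$$\tilde W_{j\tilde n}/\tilde s\le y_l+\kappa l-Y_l+e_l. \tag{14}$$

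We need to control the errors at random indices, so define

$$H_j=\max_{0\le i\le j}\big(e_i+|Y_j-Y_i|-\eta\kappa(j-i)\big).$$

By (4) and (9), $\mathbb Ee^{e_i/2}\le C$. By (10), $\mathbb Ee^{|Y_j-Y_i|}\le e^{\eta\kappa(j-i)/2}$. Bounding the maximum by a sum and using Cauchy–Schwarz,

$$\mathbb Ee^{H_j/4}\le C\sum_{k\ge0}e^{-\eta\kappa k/8}\le\frac C{\eta\kappa}.$$

Thus $\mathbb EH_j\le C\Lambda$. Subtracting (13) from (14) gives, for all $i\le j$,

$$\frac{\tilde W_{j\tilde n}-\tilde Z_{i\tilde n}}{\tilde s}\le y_l-y_i+(1+\eta)\kappa(j-i)-(1-\eta)\kappa(j-l)+2H_j. \tag{15}$$

*Step 4: age.* Let $i$ be the block containing $\tau_{jn}$, with $i=0$ if $\tau_{jn}=0$. Then $y_l\le y_i$ and $j-i\le G_{jn}/n$. The left side of (15) is nonnegative, so

$$j-l\le(1+3\eta)\,G_{jn}/n+3H_j/\kappa .$$

Ages grow by at most one per slot. Averaging over $j$ therefore gives

$$\tilde\Gamma/\tilde n\le(1+3\eta)\Gamma/n+C\Lambda/\kappa.$$

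Now $\tilde nd/(n\tilde d)\le(1+1/r)^3$, $\tilde n/\tilde d\le2/r$ and $(1+3\eta)(1+\eta)^3\le1+12\eta$. This proves (7).

*Step 5: waste and feasibility.* We have $y_l-y_i\le(W_{jn}-Z_{in})/s$ and $\tilde s(nw/s+2\kappa)\le\tilde w\tilde n$. So (15) implies

$$\tilde W_{j\tilde n}-\tilde Z_{i\tilde n}-\tilde w(j-i)\tilde n\le\frac{\tilde s}{s}\big(W_{jn}-Z_{in}-w(j-i)n\big)+2\tilde sH_j. \tag{16}$$

Taking $i=0$ gives $\tilde\omega\le\tilde w$.

If $|S_t|\le\bar S$, then (11) gives $|\tilde b_j-\tilde b_{j-1}|\le C(\bar S\sqrt n+\Lambda)$. The number of information packets in a block differs from $\tilde\mu\tilde n$ by at most $\tilde s$ times this. Under the stated condition it lies in $[0,\tilde M\tilde n]$, so $0\le\tilde S_t\le\tilde M$. Then $\tilde Z$ and $\tilde W$ change by at most $\tilde M\tilde n$ within a block, and (8) follows from (16). ∎

The drift $\kappa$ in (11) is what deals with the discontinuous cost. Without it, an arbitrarily small tracking error could destroy an epoch. With it, an error $H$ moves the last epoch back by only about $H/\kappa$ blocks.

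## V. Solving a Reference Channel

The *reference channel* has one path, and its $R_t$ are independent fair coins, so $\mu=\sigma=1/2$. For feedback delay $m$, define

$$g_m(\theta)=\frac1m\inf\Big\{\Gamma:\ \text{relaxed schedulers with }\omega\le\frac\theta{2\sqrt m}\Big\}.$$

This function is nonincreasing. It is finite by Lemma 2.

### A. Reduction to a Linear Programme

Let $v_T(w)$ be the least value of $\frac1T\sum_{t\le T}\mathbb EG_t$ over relaxed schedulers for $T$ slots with $\mathbb EW_T\le wT$. Since randomisation is allowed, $v_T$ is convex and nonincreasing.

**Lemma 3.** *On the reference channel with feedback delay $m$, for $w>0$:*

*(i) $v_T(w)$ is the value of a linear programme with at most $T^2(2m+4)^{m+2}$ variables.*

*(ii) Every relaxed scheduler with $\omega\le w$ has $\Gamma\ge v_T(w)$.*

*(iii) The solution of the programme gives a relaxed scheduler with $|S_t|\le m+2$, $\Gamma\le v_T(w)$, and $B(w')<\infty$ for all $w'>w+(m+2)/T$.*

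*Consequently $g_m$ is convex.*

*Proof.* (i) Let $k_t$ be the value that $Q_t$ would take if slots $t-m,\dots,t$ all succeeded. The sender knows $k_t$ in slot $t$, and $0\le k_t\le Q_t\le k_t+m+1$. Replace $N_t$ by $N_t-k_t$. The new $Z_t$ lies between the old $Z_t$ and $W_t$. Thus $W$ is unchanged, no epoch is lost, and now $Q_t\le m+1$ always. By (3), $S_t\le m+2$.

Next, raise any action below $-m-1$ to $-m-1$. This leaves $Q$ unchanged and does not increase $W$. We may therefore restrict to actions in $[-m-1,m+2]$ that keep $Q_t\le m+1$ for every outcome.

The problem is now a finite constrained Markov decision problem with state

$$(t,\ Q_{t-m-1},\ G_{t-m-1},\ S_{t-m},\dots,S_{t-1}).$$

Its objective, constraint and flow equations are linear in the state–action probabilities, and every feasible point is realised by a randomised table [16].

(ii) Cut time into frames of $T$ slots. Within a frame, treat the earlier history as independent randomness and add the initial queue to the first action. The result is a $T$-slot relaxed scheduler with the same queue and waste, and no larger ages. Average over frames, using the convexity and continuity of $v_T$.

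(iii) Change the last action of the optimal table to $-m-1$. This forces $Q_T=0$ and adds at most $m+2$ to the waste. Repeat the table independently in successive frames. The queue is bounded, and the frame wastes are bounded and i.i.d. with mean below $w'T$. Hence $B(w')<\infty$.

Finally, with $w=\theta/(2\sqrt m)$, parts (ii) and (iii) place $mg_m(\theta)$ between $v_T(w)$ and $v_T(w-(m+2)/T)$. The function $\limsup_Tv_T$ is finite and convex on $(0,\infty)$, hence continuous, so its value at $w$ is $mg_m(\theta)$. ∎

### B. Very Little Spare Capacity

For small $\theta$ the sender can afford only occasional decoding. The problem is to find the least waste that one decoding requires.

**Lemma 4.** *Let $\lambda=\sqrt{2\log(1/\theta)}$ and $w=\theta/(2\sqrt m)$. As $\theta\to0$,*

$$g_m(\theta)=\frac{1+o(1)}{2\theta\lambda}\qquad\text{uniformly in }m\ge\lambda^4 .$$

*The upper bound is attained by relaxed schedulers with $|S_t|\le2m+4$ and $B((1+\eta)w)\le Cm/\eta$ for all $0<\eta\le1$.*

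*Proof.* Fix $0<\delta<1/4$. At the end we let $\delta\to0$ sufficiently slowly.

*Upper bound.* Put $\gamma=(1-\delta)\lambda$, $k=\lceil(m+1+\gamma\sqrt m)/2\rceil$ and $T_0=\lceil m/(\gamma\theta)\rceil$. Use

$$N_t=R(0,t-m-1]-W_{t-m-1}+k_t,$$

with quantities at nonpositive times set to zero. Then

$$Z_t=W_{t-m-1}+R(t-m-1,t]-k_t .$$

Take $k_t=k$ in certain *probe* slots and $k_t=m+2$ otherwise, so that only a probe can be an epoch. Probe $T_0$ slots after each epoch, and then every $m+1$ slots until an epoch occurs. The outcome of each probe is known in time for the next. We have $Q_t\le2m+3$ and $|S_t|\le2m+4$.

Let $\zeta$ be binomial with parameters $m+1$ and $1/2$. Probes succeed independently with probability $\mathbb P(\zeta\ge k)$, which is $\theta^{(1-\delta)^2+o(1)}$ by Stirling's formula. The probing phase thus has length $o(T_0)$ in $L^2$, and the renewal theorem gives $\Gamma=(1+o(1))T_0/2$.

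The wastes at successive epochs are i.i.d. and independent of the epoch times. Each has the law of $\zeta-k$ given $\zeta\ge k$. Consecutive probabilities in this law have ratio at most $(m+1-k)/(k+1)$, so its mean is at most

$$\frac{m+1-k}{2k-m}\le\frac{\sqrt m}{2\gamma}\le wT_0 .$$

Its variance is at most $(m+1)wT_0$. Epochs are at least $T_0$ apart, so $\omega\le w$.

Kingman's inequality [17] states that a random walk with step mean $-c<0$ and step variance $v$ has expected supremum at most $v/(2c)$. Apply it to the wastes in reverse order, each reduced by $(1+\eta)wT_0$. This gives $B((1+\eta)w)\le Cm/\eta$.

*Lower bound.* Take any relaxed scheduler with $\omega\le w$. Put $\gamma=(1+\delta)\lambda$ and $n=\lceil\delta m\rceil$. For a block $I=(u,u+n]$ with $u\ge m$, let

$$J=\{u+n-m,\dots,u\},\qquad Y=\sum_{t\in J}(2R_t-1).$$

Let $\mathcal F$ be generated by the scheduler's randomness and the coins before $J$. It determines all actions up to the end of $I$. We use two choices of an event $\mathcal E$ and a variable $V$:

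- (a) $\mathcal E$ is the event that $I$ contains an epoch, and $V=W_{u+n}-W_{u-m}$.
- (b) $\mathcal E$ is the event that $I$ contains an epoch and $[u-m,u]$ contains none, and $V=W_{u+n}-W_u$.

In both cases $V$ is nondecreasing in each coin of $J$. For (b) this follows from $V=[\max_IZ-W_u]^+$. On $\mathcal E$, changing a loss in $J$ into a success raises $W_{u+n}$ by one and leaves the subtracted term unchanged. Pairing outcomes that differ in one coin gives

$$\mathbb E[VY]\ge\sum_{t\in J}\mathbb P(\mathcal E,\ R_t=0)\ge(1-2\delta)\frac m2\Big(\mathbb P(\mathcal E)-e^{-\delta^2m/2}\Big), \tag{17}$$

where the last step uses Hoeffding's inequality.

Given $\mathcal F$, the variable $V\ge0$ is a function of $m+1$ coins, each of which changes it by at most one. Let $\bar V=\mathbb E[V\mid\mathcal F]$. The bounded differences inequality [18] gives $\|V-\bar V\|_q\le C_q\sqrt m$ for every $q\ge1$. Also $Y$ is independent of $\mathcal F$, and $\mathbb P(Y>x\sqrt m)\le e^{-x^2/2}$. Now

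$$VY\le\gamma\sqrt m\,V+\big(\bar V+|V-\bar V|\big)[Y-\gamma\sqrt m]^+ .$$

For the term containing $|V-\bar V|$, use Hölder's inequality with exponent $1+\delta$ on the last factor. We obtain

$$\mathbb E[VY]\le(\gamma+1)\sqrt m\,\mathbb EV+C_\delta\,m\,\theta^{1+\delta}. \tag{18}$$

Sum (17) and (18) over consecutive blocks. Each unit of waste is counted at most $2+1/\delta$ times in (a) and at most once in (b). The long-run expected number of events per slot is therefore $O_\delta(\theta\lambda/m)$ in (a). In (b) it is at most

$$\rho=\frac{1+\delta+o(1)}{1-2\delta}\cdot\frac{\theta\lambda}{m}.$$

The epochs cut $[0,T]$ into intervals. Call an interval long if its length exceeds $m+n$. By (a), the other intervals cover an expected fraction $O_\delta(\theta\lambda)=o(1)$ of the time. Each completed long interval ends in a distinct block where event (b) occurs.

An interval of length $\ell$ contributes $\ell(\ell-1)/2$ to $\sum_tG_t$. Cauchy–Schwarz, applied jointly to the expectation and the sum over long intervals, gives $\Gamma\ge(1-o(1))/(2\rho)-1/2$. ∎

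### C. Very Stale Feedback

For large $\theta$ we must rule out a gain from any open-loop pattern, however uneven. Let $G_t'$ be the time since the *first* maximiser of $Z$ on $[0,t]$, and let $\Gamma'$ be its long-run mean.

**Lemma 5.** *On the reference channel, every deterministic periodic integer sequence $(S_t)$ with mean $1/2-w$, where $w>0$, has*

$$\Gamma'\ge F(w):=\tfrac18\big([1/w-4]^+\big)^2-\tfrac12 .$$

*Proof.* We may assume $w<1/4$. Put $a=1/2-w$. Split slot $t$ into steps: first $[S_t]^+$ steps that lower $Z$ by one, then the coin, then $[-S_t]^+$ steps that raise $Z$ by one. Extend the process to negative times, which does not change $\Gamma'$. A *record* is a step at which $Z$ exceeds all its earlier values. Then $G_t'$ is the number of coins since the last record.

The positions of successive records, modulo the period, form a finite Markov chain. Let $P$ be its transition matrix and $\pi$ the stationary law proportional to the record probabilities. Let $\phi(i)$ be $a$ times the number of coins up to step $i$, minus the net number of lowering steps. This function is periodic, and we shift it so that $\pi\phi=0$.

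Consider a stationary cycle from a record $i_0$ to the next record $i_1$. Suppose it contains $\ell$ coins, of which $\nu$ succeed. Write $\phi_k=\phi(i_k)$ and $\xi=\nu-\ell/2$. Since $Z$ rises by exactly one,

$$\nu=1+a\ell-(\phi_1-\phi_0).$$

Wald's identities give $\mathbb E[\xi\mid i_0]=0$ and $\mathbb E\xi^2=\mathbb E\ell/4$. It follows that $\mathbb E\ell=1/w$ and $\Gamma'=(w\,\mathbb E\ell^2-1)/2$. Eliminating $\ell$,

$$2a\xi=-u-(\phi_1-\phi_0),\qquad\text{where } u=2w\nu-1,\quad\mathbb Eu=0. \tag{19}$$

We claim that

$$\mathbb E[\nu\phi_1]\le0. \tag{20}$$

Keep the sequence fixed and let the success probability $q$ vary near $1/2$. Let $\pi_q$ be the vector of record probabilities, divided by the same constant as at $q=1/2$. Since $Z$ has positive drift, the influence of distant coins decays exponentially, uniformly near $1/2$. Thus $\pi_q$ and $P_q$ may be differentiated term by term. A dot denotes the derivative at $1/2$.

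Russo's formula [14] states that the derivative of the probability of an increasing event is $1/q$ times the expected number of successes whose removal destroys it. Removing a success destroys a record exactly when that success lies in the cycle ending at the record. Hence, for any function $f$ on positions,

$$\dot\pi f=2\chi(f),\qquad \chi(f):=\mathbb E[\nu f(i_1)].$$

A given cycle has probability $q^\nu(1-q)^{\ell-\nu}$, whose logarithmic derivative at $1/2$ is $4\xi$. Differentiating $\pi_q=\pi_qP_q$ therefore gives

$$\dot\pi(I-P)f=4\,\mathbb E[\xi f(i_1)].$$

For $\pi f=0$, these two identities and (19) yield

$$\chi\big((2wI+a(I-P))f\big)=-\pi\big(\phi\cdot(I-P)f\big).$$

The matrix $\Pi=2w(2wI+a(I-P))^{-1}$ is a geometric mixture of powers of $P$, so it is stochastic and preserves $\pi$. Taking $f=\Pi\phi/(2w)$ gives

$$\chi(\phi)=-\frac1a\,\pi\big(\phi\cdot(I-\Pi)\phi\big)\le0$$

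by Cauchy–Schwarz. This proves (20).

Since $\mathbb E[\xi\phi_0]=0$, equation (19) and stationarity give $\mathbb E[u\phi_0]=\frac12\mathbb E(\phi_1-\phi_0)^2$. Squaring (19) and using (20),

$$4a^2\,\mathbb E\xi^2=\mathbb Eu^2+2\,\mathbb E[u\phi_1]\le\mathbb Eu^2\le4w^2\,\mathbb E\nu^2 .$$

Hence $\|\ell\|_2\ge2(\|\nu\|_2-\|\xi\|_2)\ge2(a/w-1)\|\xi\|_2$. Substituting $\mathbb E\xi^2=1/(4w)$ completes the proof. ∎

### D. The Limiting Trade-Off

**Theorem 2.** *The limit $\Psi(\theta)=\lim_{m\to\infty}g_m(\theta)$ exists for every $\theta>0$. It is positive, convex, nonincreasing and at most $1/(2\theta^2)$, and it satisfies (2).*

*Proof.* Let $\Psi=\limsup_mg_m$. It is convex by Lemma 3 and at most $1/(2\theta^2)$ by Lemma 2, so it is continuous. Apply Theorem 1 to two copies of the reference channel, letting first the two delays and then $r$ tend to infinity. This gives

$$\Psi((1+2\eta)\theta)\le(1+12\eta)\liminf_mg_m(\theta).$$

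Letting $\eta\to0$ shows that the limit exists. Lemma 4 gives the first part of (2).

For the second part let $\theta\ge4$. By Lemma 3, $mg_m(\theta)\ge v_m(\theta/(2\sqrt m))$. No feedback arrives within $m$ slots, so an $m$-slot scheduler is a mixture of deterministic sequences. Fix one such sequence, with mean age $\Gamma_1$ and $\mathbb EW_m=V$. Then $t/2-N_t=\mathbb EZ_t\le V$ for $t\le m$.

Put $k=\lceil\sqrt m\rceil$ and $h=\sqrt{\theta m}$. Define $N_t'=N_t-\lfloor t/k\rfloor$ for $t<m$, and choose the integer $N_m'$ so that $m/2-N_m'\in[V+h,V+h+1)$. Repeat this frame periodically.

Within a frame, the first maximiser of the new path is at most $k$ slots before the last maximiser of the old path. Now consider the start of a frame. For the path to have been at least as high in the $l$th preceding frame, the centred coin sum must fall by at least $lh-\sqrt m\ge lh/2$ within $lm$ slots. By the maximal Hoeffding inequality this has probability at most $e^{-l\theta/2}$. Consequently

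$$\Gamma'\le\Gamma_1+k+\sum_{l\ge1}(l+1)\,m\,e^{-l\theta/2}.$$

Lemma 5 gives $\Gamma'\ge F((V+h+1)/m)$. The function $F$ is convex and nonincreasing, so we may average over the mixture. Dividing by $m$ and letting $m\to\infty$,

$$\Psi(\theta)\ge\frac1{2(\theta+2\sqrt\theta)^2}-Ce^{-\theta/2}.$$

This proves the second part of (2). Positivity for all $\theta$ follows by monotonicity. ∎

## VI. Generalising to Bursty and Multipath Channels

We now return to the decision problem of Section III, with an arbitrary channel, random arrivals and physical actions.

### A. Scheduling From a Table of Fixed Size

**Theorem 3.** *Fix a compact interval $\mathcal K\subset(0,\infty)$. There are constants $c,\eta_0>0$, depending only on $\mathcal K$, such that the following holds for $\theta\in\mathcal K$ and $0<\eta\le\eta_0$.*

*There is a linear programme, depending only on $\theta$ and $\eta$, with at most $\exp(c\eta^{-21})$ variables and value within $c\eta$ of $\Psi(\theta)$. On every channel, its solution yields schedulers satisfying*

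$$\limsup D/d\le\Psi(\theta)+C\eta\qquad\text{as }d\to\infty,\quad\epsilon\sqrt d/\sigma\to\theta,$$

*where $C$ depends only on the channel and $\mathcal K$.*

*Proof.* Take $r=\lceil\eta^{-5}\rceil$ and $m=2r^4$. The last term of (7) is then $O(\eta)$. Apply Theorem 1 in both directions between reference channels with delays $m$ and $m'\to\infty$. Since $\Psi$ is locally Lipschitz, $g_m=\Psi+O(\eta)$ uniformly on a neighbourhood of $\mathcal K$.

Put $w=\theta/(2\sqrt m)$ and $T=\lceil(m+2)/(\eta w)\rceil$. Take the programme for $v_T((1-5\eta)w)/m$. By Lemma 3 it has the stated size, and its value lies between $g_m((1-4\eta)\theta)$ and $g_m((1-5\eta)\theta)$. It gives a relaxed scheduler with bounded actions, $\Gamma/m\le\Psi(\theta)+O(\eta)$ and $B((1-3\eta)w)<\infty$.

Emulate this scheduler on the given channel, using Theorem 1 with parameter $(1-3\eta)\theta$. For large $d$ the actions lie in $\{0,\dots,M\}$, and

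$$\tilde w\le(1-\eta)\epsilon,\qquad \tilde\Gamma\le(\Psi(\theta)+C\eta)\,d,\qquad \tilde B(\tilde w)\le Cd/r+o(d).$$

Since $1/\epsilon=O(\sqrt d)$, Lemma 1(ii) completes the proof. ∎

In each block, this scheduler computes one quantile and makes a number of table look-ups independent of $d$. For i.i.d. losses on one path the quantile is binomial. In general it is found by a forward recursion over the channel state and the partial sum, at an average cost of $O(d)$ arithmetic operations per slot.

### B. The Optimal End-to-End Delay

**Theorem 4.** *Fix a channel as in Section III. Let $\epsilon\to0$ and $d\to\infty$ with $\log(1/\epsilon)\le d^{1/60}$. Then the least mean delay of the full-window code satisfies*

$$D^*(\epsilon,d)=(1+o(1))\,d\,\Psi\big(\epsilon\sqrt d/\sigma\big),$$

*uniformly over i.i.d. arrival laws on $\{0,\dots,M\}$ with mean $\mu-\epsilon$. In particular, the schedulers of Theorem 3 are asymptotically within a factor $1+C\eta$ of optimal, with $C$ depending only on the channel and $\mathcal K$.*

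*Proof.* Write $\theta=\epsilon\sqrt d/\sigma$. Take any scheduler with finite delay, apply Lemma 1(i), and emulate it on the reference channel with delay $m\to\infty$. Whenever $r\ge\max\{1/\eta,\theta^2\}$ and $d\ge2r^4$, this gives

$$\Psi((1+2\eta)\theta)\le\frac{1+12\eta}{1-\eta}\cdot\frac{D^*+C/\eta}{d}+\frac{C\Lambda}{\eta\theta\sqrt r}. \tag{21}$$

None of our constants depends on the arrival law. By passing to subsequences, it suffices to treat three cases.

*Case (i): $\theta$ tends to a finite positive limit.* In (21), let $d\to\infty$, then $r\to\infty$, then $\eta\to0$. This gives the lower bound. Theorem 3 gives the upper bound.

*Case (ii): $\theta\to\infty$.* Apply Lemma 2 with $w=(1-2\eta)\epsilon$ and $w'=(1-\eta)\epsilon$, and then Lemma 1(ii). Letting $\eta\to0$ gives $D^*\le(1+o(1))\sigma^2/(2\epsilon^2)$.

For fixed $K$, eventually $d\ge d_1:=\lfloor K^2\sigma^2/\epsilon^2\rfloor$. Shortening the feedback delay cannot increase $D^*$, so case (i) gives

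$$D^*(\epsilon,d)\ge D^*(\epsilon,d_1)=(1+o(1))\,K^2\Psi(K)\,\sigma^2/\epsilon^2 .$$

By Theorem 2, $K^2\Psi(K)\to1/2$ as $K\to\infty$. Hence $D^*\sim\sigma^2/(2\epsilon^2)\sim d\,\Psi(\theta)$.

*Case (iii): $\theta\to0$.* Put $\lambda=\sqrt{2\log(1/\theta)}$, $\eta=\lambda^{-1/4}$ and $r=\lceil\lambda^8\rceil$. By hypothesis $\lambda=O(d^{1/120})$, so $r^{13}=o(d)$. Also $\Lambda=O(\lambda^2)$, and therefore

$$\frac{\Lambda}{\eta\theta\sqrt r}=O\big(\lambda^{-7/4}/\theta\big)=o\big(1/(\theta\lambda)\big).$$

The lower bound now follows from (21) and Theorem 2.

For the upper bound, take the scheduler of Lemma 4 with $m=2r^4$ and parameter $(1-4\eta)\theta$. Emulate it on the given channel, using Theorem 1 with parameter $(1-3\eta)\theta$. The feasibility condition holds because $\bar S=2m+4$ and $r(\bar S^2m+\Lambda^2)=O(r^{13})$. We obtain $\tilde w\le(1-\eta)\epsilon$ and

$$\tilde\Gamma\le\frac{(1+o(1))\,d}{2\theta\lambda},\qquad \tilde B(\tilde w)\le C\Big(\frac{\sqrt{dm}}\eta+\lambda^2\sqrt d+\frac dr\Big)=o(d).$$

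Finally, $1/(\eta\epsilon)=\sqrt d/(\eta\theta\sigma)=o(d/(\theta\lambda))$. Lemma 1(ii) gives $D^*\le(1+o(1))\,d/(2\theta\lambda)$, as required. ∎

Theorem 4 also measures the value of feedback. The optimal delay is asymptotically a fraction $2\theta^2\Psi(\theta)$ of the open-loop delay $\sigma^2/(2\epsilon^2)$. This fraction tends to one when $d\gg\sigma^2/\epsilon^2$, and to zero when $d\ll\sigma^2/\epsilon^2$. At a given gap $\epsilon$, burst lengths, the number of paths and correlation between paths affect the leading term only through $\sigma^2$.

## VII. Conclusions

For the full-window streaming code near capacity with long feedback delay, in the range covered by Theorem 4, the optimal in-order delay is described by one convex curve. The curve is the same for all channels of Section III and is explicit at both ends. In between, it can be computed and approached with tables whose size is independent of the feedback delay. The exponential state space identified in [1] is therefore not needed for near-optimal scheduling in this regime.

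It remains open to find small tables or simple rules that come close to $\Psi$ at moderate $\theta$. The corresponding curves for paths with unequal delays, and for codes whose packets may protect only older data, are also not determined here.
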